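# The Critical Signal Strength for Forward BIC Selection in Generalized Additive Models with Conditionally IID Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spline BIC for generalized additive models (GAMs) has been justified as a minimizer over all subsets, but it is computed by forward search. We ask whether that search is consistent when the predictors are iid given a latent variable, as in the equicorrelated Gaussian copula design. The components are fixed and smooth, the number of candidate predictors may grow almost exponentially in a power of the sample size, and $r<1$ is the maximal correlation between two predictors. For the identity link with sub-Gaussian errors, the search is consistent for every $r$. For the logit link, strong signals can make it fail. If the log-odds stay within $\beta$ of a fixed nonzero value, the largest $\beta$ that guarantees consistency over all such designs is of order $\operatorname{arcosh}(1/r)$. This holds for every number $k\ge2$ of relevant predictors, with constants that do not depend on $k$. On the Gaussian copula design itself, every $r\in(0,1)$ admits a logistic GAM for which the first predictor selected is irrelevant with probability tending to one.

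**Keywords:** BIC; Exchangeability; Forward selection; Generalized additive model; Maximal correlation.

**JEL Classification:** C14; C35; C52.

## 1 INTRODUCTION

A generalized additive model (GAM), see Hastie and Tibshirani (1990), relates a response $Y$ to predictors $\mathbf X=(X_1,\dots,X_d)\in[0,1]^d$ through

$$\mu=\mathsf E(Y|\mathbf X)=b'\{m(\mathbf X)\},\qquad m(\mathbf x)=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad \mathsf E\,m_\alpha(X_\alpha)=0. \tag{1}$$

The identity link has $b(t)=t^2/2$ and the logit link has $b(t)=\log(1+e^t)$. Variable selection aims to find $S_0=\{\alpha:m_\alpha\not\equiv0\}$, whose size we denote by $k$.

Building on Huang and Yang (2004), Zheng, Liu, Yang and Härdle (2014) (hereafter ZLYH) proposed a spline BIC for this purpose. Their consistency theorem concerns its minimizer over all $2^d$ subsets. Their computations use a forward search, which they test with the logit link on an equicorrelated Gaussian copula. Is the procedure that is run consistent on the design on which it is run?

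There is good reason to expect so. In that design an irrelevant predictor is a noisy reading of a common factor. A relevant predictor is an equally good reading and also has an effect of its own. We study all designs with this symmetry, in which $X_1,\dots,X_d$ are iid given a latent variable $W$. Dependence is measured by

$$r=\sup_f\frac{\mathsf{Var}[\mathsf E\{f(X_1)|W\}]}{\mathsf{Var}\{f(X_1)\}}, \tag{2}$$

which is the maximal correlation between two predictors. We assume $r<1$ throughout.

For fixed smooth components, the expectation is right under the identity link. Under the logit link it is right only up to a critical signal strength. In the worst case over designs, and around any fixed nonzero log-odds, this strength is of order $\log(1/r)$ as $r\to0$ and of order $\sqrt{1-r}$ as $r\to1$. The order is the same for two relevant predictors as for arbitrarily many. The Gaussian copula is not exempt: for every $r\in(0,1)$, the search fails on some logistic GAM.

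The closest earlier work concerns linear least squares. Tropp (2004) and Zhang (2009) gave exact recovery conditions for matching pursuit, and Soussen et al. (2013) extended Tropp's condition to forward selection. That condition holds for positively equicorrelated predictors, so our result for the identity link is the nonparametric counterpart of a known fact. A recent linear variant of the search is analyzed by Kapetanios, Sarafidis and Ventouri (2026).

Following Wang (2009), forward regression was extended to nonparametric and generalized models by Cheng, Honda and Zhang (2016), Zhong, Duan and Zhu (2020) and Honda and Lin (2021). These papers allow more general designs and establish screening, that is, the selected set contains $S_0$. Lozano, Świrszcz and Abe (2011) gave sufficient conditions for recovery by logistic matching pursuit. Elenberg et al. (2018) bounded the likelihood attained by greedy search under restricted strong concavity. We know of no earlier result that locates the signal strength at which a nonlinear link destroys exact recovery, or that gives a guarantee for such a link free of $k$.

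Section 2 describes the search and reduces its analysis to a population problem. Section 3 gives sufficient conditions for consistency, and Section 4 shows that they are sharp up to constants. Section 5 treats the design of ZLYH. Assumptions and proofs are collected in the Appendix.

## 2 FORWARD SEARCH WITH THE SPLINE BIC

For an index set $A$, let $\mathcal G_A$ consist of the functions $c+\sum_{\alpha\in A}g_\alpha(x_\alpha)$ in which each $g_\alpha$ is a linear spline with $N$ equally spaced interior knots. Given $n$ observations, put

$$\widehat L(g)=n^{-1}\sum_{i=1}^n[Y_ig(\mathbf X_i)-b\{g(\mathbf X_i)\}],\qquad \widehat L_A=\sup_{g\in\mathcal G_A}\widehat L(g).$$

The criterion of ZLYH is

$$\mathrm{BIC}_A=-2\widehat L_A+\{1+(N+1)|A|\}(\log n)^3/n. \tag{3}$$

The forward search starts from $A=\emptyset$ and repeatedly adds the predictor giving the smallest BIC. It stops when no addition lowers the BIC, and it never deletes. Its output is denoted by $\widehat S$.

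Let $\mathcal M_A$ be the space of additive functions of $(X_\alpha)_{\alpha\in A}$ with integrable components, and put

$$L(g)=\mathsf E\{\mu g-b(g)\},\qquad L_A=\sup_{g\in\mathcal M_A}L(g).$$

The maximizer is the likelihood projection of Stone (1986). Under a nonlinear link it generally differs from the least squares projection of $m$ used in Proposition A.2 of ZLYH, and we do not rely on that proposition.

All irrelevant predictors are interchangeable, so we let the index $0$ stand for any one of them. Call the model **forward-exact** if

$$\max_{j\in S_0\setminus A}L_{A\cup\{j\}}>L_{A\cup\{0\}}\quad\text{for every }A\subsetneq S_0, \tag{4}$$

and say that it has a **false start** if

$$L_{\{0\}}>\max_{j\in S_0}L_{\{j\}}. \tag{5}$$

**Proposition 1.** *Under Assumptions (A1)–(A4), $\mathrm P(\widehat S=S_0)\to1$ if the model is forward-exact. If it has a false start, the first predictor selected is irrelevant with probability tending to one, so $\mathrm P(\widehat S=S_0)\to0$.*

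Assumption (A4) covers the identity and logit links and allows $\log d=O(n^{1/4}\log n)$. No bound on the joint density is needed, which matters because the Gaussian copula density is unbounded for $r>0$.

## 3 CONSISTENCY OF FORWARD SELECTION

### 3.1 Main Results

Let $B=\max m-\min m$, with the extremes taken over $[0,1]^d$. Assumption (A2) asks that $|b'''|\le\kappa b''$, the self-concordance condition of Bach (2010). It holds with $\kappa=0$ for the identity link and with $\kappa=1$ for the logit and log links.

**Theorem 1.** *Under Assumptions (A1)–(A3), the model is forward-exact in each of the following cases, whatever the values of $k$ and $d$:*

*(i) $\kappa B\le\sqrt{1-r}/6$;*

*(ii) the link is logit and $r\le C_0^{-1}\exp(-C_0\|m\|_\infty)$, where $C_0$ is an absolute constant.*

*If (A4) also holds, then $\mathrm P(\widehat S=S_0)\to1$.*

The absence of $k$ is the main point. With the identity link and $k$ equal linear effects of equicorrelated normal variables, the first-step gains of a relevant and an irrelevant predictor have ratio $\{1+(1-r)/(kr)\}^2$. For fixed $r>0$ this tends to one as $k$ grows. An argument that only bounds $b''$ above and below would therefore need $\kappa B$ to shrink with $k$.

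Our proof takes the best fit that uses an irrelevant predictor and substitutes each missing relevant predictor for it in turn. Exchanging a variable with a copy is familiar from Efron and Stein (1981) and from the knockoffs of Candès et al. (2018). The further observation is that setting all missing arguments of $m$ equal to $X_0$ gives a function that is still additive. It is therefore an admissible direction in the score equation of the wrong model, and that one equation controls the sum of all the exchanges.

### 3.2 Implementation

Under Theorem 1 and (A4), with probability tending to one the search stops after $k$ additions, having fitted at most $(k+1)d$ models. The deletion steps of forward-backward algorithms such as that of Zhang (2011) are then unnecessary. The factor $(\log n)^3$ in (3) plays no special role. The proof needs only a penalty per predictor that tends to zero and is of larger order than $N/n$.

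## 4 THE CRITICAL SIGNAL STRENGTH

### 4.1 Main Results

**Theorem 2.** *Let $k\ge2$. In each case below there is a model with a false start that satisfies (A1)–(A3), has $k$ relevant predictors, and has maximal correlation at most $r$.*

*(i) The link satisfies (A2), $b'''(c_0)\ne0$ at a given point $c_0$, and $r_1<r<1$. One can take $\|m-c_0\|_\infty\le C_1\sqrt{1-r}$. Here $r_1<1$ and $C_1$ depend only on $b$ and $c_0$.*

*(ii) The link is logit and $0<r<r_0$, where $r_0$ is an absolute constant. One can take $\|m\|_\infty\le13\log(1/r)$.*

By Theorems 1(i) and 2(i), among links satisfying (A2), only the affine ones make every model satisfying (A1) and (A3) forward-exact.

For the logit link, fix a reference log-odds $c_0\ne0$. Consider the models satisfying (A1)–(A4) with $k$ relevant predictors and maximal correlation at most $r$. Let $\beta^*(r,k)$ be the supremum of those $\beta$ such that $\mathrm P(\widehat S=S_0)\to1$ in every such model with $\|m-c_0\|_\infty\le\beta$.

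**Theorem 3.** *There is a constant $C$, depending only on $c_0\neq0$, such that for all $r\in(0,1)$ and all $k\ge2$,*

$$C^{-1}\operatorname{arcosh}(1/r)\le\beta^*(r,k)\le C\operatorname{arcosh}(1/r).$$

We do not determine the best constants. The value $c_0=0$ is excluded because $b'''(0)=0$.

### 4.2 Construction

Both parts of Theorem 2 start from two relevant predictors with three values each. The Appendix converts these examples to uniform predictors, smooth components and any $k\geq2$.

**Design I.** Put $\eta=3(1-r)$. Let $W=0$ with probability $\eta$, and let $W=\pm1$ with probability $(1-\eta)/2$ each. If $W=\pm1$, all predictors equal $W$. If $W=0$, they are iid uniform on $\{-1,0,1\}$. Take

$$m=c_0+t(X_1-X_2).$$

Seeing the value $0$ reveals the rare state in which $m$ fluctuates, and the curvature of the link turns fluctuation into a shift of the mean. The event $X_1=0$ removes half of the variance of $m$, whereas $X_0=0$ removes none. To leading order, the irrelevant predictor therefore sees twice the shift.

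**Design II.** Let $W=1$ with probability $r^5$ and $W=0$ otherwise. Given $W=1$, the predictors are uniform on $\{1,2\}$. Given $W=0$, they equal $1$, $2$ and $0$ with probabilities $r^3$, $r^4$ and $1-r^3-r^4$. Take

$$m=6\log(1/r)\{\mathbf 1(X_1=1)+\mathbf 1(X_2=1)-2\}.$$

When $Y=1$, the relevant predictors almost always equal $1$. An irrelevant one is free to take the rarer and more informative value $2$. This uses the known fact that maximal correlation does not control the contraction of relative entropy, see Ahlswede and Gács (1976).

## 5 APPLICATION TO THE GAUSSIAN COPULA DESIGN

Up to an affine rescaling, the predictors simulated by ZLYH are

$$X_\alpha=\Phi(Z_\alpha),\qquad Z_\alpha=\sqrt r\,W+\sqrt{1-r}\,\varepsilon_\alpha, \tag{6}$$

where $W,\varepsilon_1,\varepsilon_2,\dots$ are independent standard normal variables and $\Phi$ is their distribution function. The quantity (2) equals the parameter $r$, see Lancaster (1957). Theorem 1 thus applies, but some restriction on the signal is needed even for this design.

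**Theorem 4.** *For the logit link and every $r\in(0,1)$, there are $k$ and infinitely differentiable components $m_1=\dots=m_k$ such that model (1) with design (6) has a false start for every $d>k$. Under (A4), $\mathrm P(\widehat S=S_0)\to0$.*

This includes the value $r=0.5$ used by ZLYH. The proof gives no explicit bound on $k$, and it makes no claim about the particular components in their simulation. It shows that their consistency theorem does not extend to the forward search on this design.

## APPENDIX

We write $G=b'$ and use $\|\cdot\|_p$ for $L^p$ norms. The assumptions are as follows.

(A1) *Given $W$, the predictors are iid. Their marginal distribution is uniform on $[0,1]$, and $r<1$.*

(A2) *$b\in C^3(\mathbb R)$, $b''>0$, and $|b'''|\le\kappa b''$ for some $\kappa\ge0$.*

(A3) *Each $m_\alpha$ has a Lipschitz derivative on $[0,1]$, and $1\le k<d$.*

(A4) *The observations are iid. Either the link is logit and $Y\in\{0,1\}$, or it is the identity and $Y-\mu$ is sub-Gaussian given $\mathbf X$, with a fixed constant. The law of $(W,X_1)$, the constant $c$, the set $S_0$ and the components do not depend on $n$. Moreover $N\asymp n^{1/4}\log n$ and $\log d=O(N)$.*

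### A.1. Preliminaries

Assumption (A2) gives

$$|G'(x)-G'(y)|\le\kappa|G(x)-G(y)|,\qquad e^{-\kappa|t|}\le G'(x+t)/G'(x)\le e^{\kappa|t|}. \tag{A.1}$$

Let $X_0'$ be a further conditionally iid copy of $X_0$. Write $f=f(X_0)$ and $f^\dagger=f(X_0')$. If $U$ is independent of $X_0$ given $W$, then (2) yields

$$\tfrac12\mathsf E(f-f^\dagger)^2=\mathsf E\,\mathsf{Var}(f|W)\ge(1-r)\mathsf{Var}f,\qquad |\mathsf{Cov}(f,U)|\le(r\,\mathsf{Var}f\;\mathsf{Var}\,U)^{1/2}. \tag{A.2}$$

Applying the first inequality to $\mathbf 1(f>t)$ and integrating over $t$ gives the Cheeger-type bound

$$\mathsf E|f-f^\dagger|\ge(1-r)\,\mathsf E|f-\operatorname{median}(f)|. \tag{A.3}$$

Replacing one argument of $g\in\mathcal M_A$ by a fresh copy does not change its law. Hence each component of $g$, centered at its median, satisfies

$$(1-r)\|g_\alpha\|_1\le2\|g\|_1. \tag{A.4}$$

**Lemma A.1.** *Under (A1)–(A3), $L_A$ is attained at some $\theta\in\mathcal M_A$. The variables $G(\theta)$, $G'(\theta)$ and $\{G(\theta)-\mu\}\theta$ are integrable, and for every bounded $f\in\mathcal M_A$,*

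$$\mathsf E[\{G(\theta)-\mu\}f]=0,\qquad \mathsf E[\{G(\theta)-\mu\}\theta]\le0. \tag{A.5}$$

**Proof.** Since $m$ is bounded and $G$ is strictly increasing, $b(t)-\mu t\ge c_1|t|-c_2$ with $c_1>0$. By (A.4), the components and constants of a maximizing sequence are bounded in $L^1$. The theorem of Komlós (1967) states that an $L^1$-bounded sequence has a subsequence all of whose subsequences have Cesàro means converging almost surely to one integrable limit. Apply it to each component in turn. Concavity and Fatou's lemma then give a maximizer $\theta$.

Integrating (A.1) gives

$$|G(\theta)-\mu-G'(m)(\theta-m)|\le\kappa\{b(\theta)-b(m)-\mu(\theta-m)\}.$$

Thus $G(\theta)$ is integrable, and so is $G'(\theta)$ by (A.1). The equality in (A.5) follows by dominated convergence. The inequality follows by taking the left derivative of $L(t\theta)$ at $t=1$, using monotone convergence. Its integrand is bounded below, and so is integrable. ∎

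We next set up the exchange argument. If $\kappa=0$, replace it by a sufficiently small positive number. Replacing $m$ by $\kappa m$ and $b(t)$ by $\kappa b(t/\kappa)$ multiplies every $L_A$ by $\kappa$. In Lemma A.2 and the proof of Theorem 1 we may therefore assume $\kappa=1$. Then (A.1) implies

$$|G(x)-G(y)-G'(y)(x-y)|\le\{G(x)-G(y)\}(x-y). \tag{A.6}$$

Fix $A\subsetneq S_0$ and put $J=S_0\setminus A$. Let $\mathcal W$ be the $\sigma$-field generated by $W$ and $(X_\alpha)_{\alpha\in A}$. Let $\theta=g+v$ attain $L_{A\cup\{0\}}$, where $g\in\mathcal M_A$ and $v=v(X_0)$. Define

$$h=\mathsf E(\mu|\mathcal W),\qquad s=G^{-1}(h),\qquad \bar m=\mathsf E(m|\mathcal W),$$

$$\tau=\theta-s,\qquad R=G(\theta)-h,\qquad D=R\tau\ge0,\qquad \delta=\mathsf ED.$$

Since $\mathsf E(\mu|\mathcal W,X_0)=h$, (A.5) holds with $R$ in place of $G(\theta)-\mu$. By (A.1),

$$D\ge G'(s)|\tau|(1-e^{-|\tau|})\ge G'(s)\,\tau^2/(1+|\tau|). \tag{A.7}$$

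Let $m^{(j)}$ be $m(\mathbf X)$ with $X_j$ replaced by $X_0$. Let $m^\circ$ be $m(\mathbf X)$ with every $X_j$, $j\in J$, replaced by $X_0$. The variables $m^{(j)},m^\circ,\bar m,s$ all lie in the range of $m$, an interval of length $B$. Let $w_-$ and $w_+$ be the minimum and maximum of $G'$ on that interval. For $j\in J$ put

$$\Delta_j=L_{A\cup\{j\}}-L_{A\cup\{0\}},\qquad H_j=\mathsf E\{G(m^{(j)})-G(m)\,|\,\mathcal W,X_0\},\qquad \sigma_j^2=\mathsf E\,\mathsf{Var}\{m_j(X_j)|W\}.$$

Finally let $\sigma^2=\sum_J\sigma_j^2$, $\sigma_*=\max_J\sigma_j$ and $B_j=\max m_j-\min m_j$. Then $\sum_JB_j\le B$, $|m_j|\le B_j$ and $\sigma_j^2\ge(1-r)\mathsf Em_j^2>0$.

**Lemma A.2.** *(a) $\mathsf E\{R(m^\circ-s)\}\ge\delta$.*

*(b) $\mathsf E(H_j\tau)=\mathsf E(H_jv)$, and for every $\epsilon>0$,*

$$\Delta_j\ge\mathsf E(H_j\tau)+\epsilon w_-\sigma_j^2-\mathsf E\int_0^{\epsilon m_j(X_0)}\{G(\theta+t)-G(\theta)\}\,dt.$$

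*(c) Put $\xi_1=\sum_JH_j-G'(s)(m^\circ-\bar m)$ and $\xi_2=G'(s)(s-\bar m)$. Then*

$$|\xi_1|\le w_+B^2,\quad \|\xi_1\|_2\le\sqrt2\,w_+B\sigma,\quad |\xi_2|\le w_+B^2/4,\quad \|\xi_2\|_2\le w_+B\sigma_*/2.$$

**Proof.** (a) The function $m^\circ$ is a bounded element of $\mathcal M_{A\cup\{0\}}$. So $\mathsf E(Rm^\circ)=0\ge\mathsf E(R\theta)$. Subtract $\mathsf E(Rs)$.

(b) The variable $H_j$ is bounded and $\mathsf E(H_j|\mathcal W)=0$. Hence $\mathsf E(H_j\theta)=\mathsf E(H_j\tau)=\mathsf E(H_jv)$.

Evaluate $L$ at $g+v(X_j)+\epsilon m_j(X_j)$. Condition on $(\mathcal W,X_j)$, and use that $X_j$ and $X_0$ have the same law given $\mathcal W$. With $f=\epsilon m_j(X_0)$, this gives

$$L_{A\cup\{j\}}\ge\mathsf E\{(h+H_j)(\theta+f)-b(\theta+f)\}.$$

Subtract $L_{A\cup\{0\}}=\mathsf E\{h\theta-b(\theta)\}$ and use $\mathsf E(Rf)=0$. It remains to note that, by exchanging $X_0$ and $X_j$,

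$$\mathsf E\{H_jm_j(X_0)\}=\tfrac12\mathsf E[\{G(m^{(j)})-G(m)\}(m^{(j)}-m)]\ge w_-\sigma_j^2.$$

(c) We have

$$\xi_1=\sum_J\mathsf E\{G(m^{(j)})-G(m)-G'(s)(m^{(j)}-m)\,|\,\mathcal W,X_0\}.$$

By (A.1), the $j$th integrand is at most $B_j\max\{|G(m^{(j)})-h|,|\mu-h|\}$ in absolute value. Each entry of this maximum is bounded by $w_+B$. Each also has $L^2$ norm at most $w_+\sigma$, because $\mathsf E\,\mathsf{Var}(m|\mathcal W)=\sigma^2$. This gives the bounds on $\xi_1$.

Next, $\xi_2=\mathsf E\{G(m)-G(s)-G'(s)(m-s)|\mathcal W\}$. By (A.6),

$$|\xi_2|\le\mathsf{Cov}(\mu,m|\mathcal W)\le w_+\sum_J\mathsf{Var}(m_j|W).$$

The $j$th variance is at most $B_j^2/4$ and has mean $\sigma_j^2$, so its $L^2$ norm is at most $B_j\sigma_j/2$. ∎

For the counterexamples, let $b^*$ be the convex conjugate of $b$, so that $(b^*)'=G^{-1}$. Pointwise maximization gives

$$L_{\{j\}}=\mathsf E\,b^*\{p_j(X_j)\},\qquad p_j(x)=\mathsf E(\mu|X_j=x). \tag{A.8}$$

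**Lemma A.3.** *Assume (A1) and (A2), and suppose a false start occurs with $k_0$ nonconstant bounded measurable components. For every $k\ge k_0$, one also occurs with $k$ nonconstant $C^\infty$ components, the range of $m$ being enlarged by an arbitrarily small amount.*

**Proof.** The function $\psi=G^{-1}(p_0)$ is bounded. It is nonconstant because $L_{\{0\}}>L_\emptyset$. Give each of $k-k_0$ further predictors the component $-\epsilon\psi$. For such a predictor $j$, expanding (A.8) around the original $m$ gives

$$L_{\{j\}}-L_{\{0\}}=-\epsilon\,\mathsf E[G'(m)\psi(X_0)\{\psi(X_0)-\psi(X_j)\}]+O(\epsilon^2).$$

The expectation equals $\mathsf E\{G'(m)\mathsf{Var}(\psi|W)\}$, which is positive by (A.2). So $L_{\{j\}}<L_{\{0\}}$ for small $\epsilon$.

By (A.8), all the $L_{\{j\}}$ are continuous under bounded almost everywhere convergence of the components. The original strict inequalities therefore persist, and all the inequalities survive mollification. Centering constants are absorbed in $c$. ∎

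### A.2. Proof of Proposition 1

It suffices to consider the at most $2^{k+1}d$ sets $A$ with $|A\setminus S_0|\le1$. Fix $a$ with $de^{-aN}\to0$. Each bound below fails with probability $O(e^{-aN})$, so with probability tending to one they hold for all these sets at once. We use standard concentration tools from Boucheron, Lugosi and Massart (2013).

Conditioning on $W$ gives $\mathsf{Var}(\sum g_\alpha)\ge(1-r)\sum\mathsf{Var}\,g_\alpha$. Together with (A.4) and the elementary inverse inequalities for piecewise linear functions, this yields

$$\|g\|_\infty\le C\min(N^{1/2}\|g\|_2,\;N\|g\|_1),\qquad g\in\mathcal G_A. \tag{A.9}$$

Let $\boldsymbol\varphi$ be the vector of an orthonormal basis of $\mathcal G_A$, so that $|\boldsymbol\varphi|^2\le CN$, and let $\widehat\Gamma$ be its empirical Gram matrix. The Frobenius norm of $\widehat\Gamma-I$ has mean $O(N/\sqrt n)$ and bounded differences $O(N/n)$. Since $N^3\log^2n=o(n)$, it is at most $1/\log n$ with the required probability. Conditioning on the design, a sub-Gaussian bound over a net of the unit sphere then gives

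$$\Big|n^{-1}\sum_i(Y_i-\mu_i)\boldsymbol\varphi(\mathbf X_i)\Big|\le C\sqrt{N/n}. \tag{A.10}$$

*Sets containing $S_0$.* The spline interpolant $m_N\in\mathcal G_{S_0}$ satisfies $\|m_N-m\|_\infty\le CN^{-2}=O(\sqrt{N/n})$. By (A.10), the gradient of $\widehat L$ at $m_N$ has norm at most $C\sqrt{N/n}$. By (A.9), $\widehat L$ is uniformly strongly concave on the $L^2$ ball of radius $N^{-1/2}$ around $m_N$. This radius is of larger order than the gradient, so the maximizer lies in the ball and

$$0\le\widehat L_A-\widehat L(m_N)\le CN/n. \tag{A.11}$$

*All sets.* We claim that $\widehat L_A=L_A+o(1)$ uniformly in $A$. Only finitely many distinct population problems are involved.

For the identity link, $\widehat L_A=\widehat{\mathbf z}^{\mathsf T}\widehat\Gamma^{-1}\widehat{\mathbf z}/2$ with $\widehat{\mathbf z}=n^{-1}\sum Y_i\boldsymbol\varphi(\mathbf X_i)$. By (A.10) and bounded differences, $|\widehat{\mathbf z}-\mathsf E(\mu\boldsymbol\varphi)|=o(1)$. The population maximizer is square integrable, and so are its components, by (A.2) applied to their truncations. The claim follows since splines are dense in $L^2$.

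For the logit link, choose $C'$ such that $L(g)\le L(0)-1$ whenever $\|g\|_1\ge C'$. On $\{g\in\mathcal G_A:\|g\|_1\le C'\}$, (A.9) gives $\|g\|_\infty\le CN$ and $\|g\|_2\le C\sqrt N$. The loss is 1-Lipschitz. Symmetrization and contraction bound the mean of $\sup|\widehat L-L|$ over this set by $CN/\sqrt n$, and bounded differences make the supremum at most $1/\log n$. By concavity, $\widehat L$ is maximized in this set. The claim follows since splines are dense in $L^1$.

*Conclusion.* The penalty for one more predictor tends to zero and is of larger order than $N/n$. Under (4), the search therefore adds a relevant predictor at each $A\subsetneq S_0$, since also $L_{A\cup\{0\}}\ge L_A$. By (A.11) it stops at $S_0$. Under (5), it begins by adding an irrelevant predictor. ∎

### A.3. Proof of Theorem 1

We must show that $\Delta_j>0$ for some $j\in J$.

**Case (i).** Multiplying $b$ by a constant, assume $w_-=1$. Since $B\le1/6$, we have $w_+\le1.2$. By Lemma A.2(c), $\xi=\xi_1+\xi_2$ satisfies

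$$\sum_JH_j=G'(s)(m^\circ-s)+\xi,\qquad |\xi|\le1/24,\qquad \|\xi\|_2\le2.4B\sigma.$$

By (A.6), $|R-G'(s)\tau|\le D$. Since $|m^\circ-s|\le B$, Lemma A.2(a) gives

$$\sum_J\mathsf E(H_j\tau)\ge(1-B)\delta-\mathsf E|\xi\tau|.$$

If $|\tau|\ge0.1$, then (A.7) gives $D/2\ge|\tau|/22\ge|\xi\tau|$. If $|\tau|<0.1$, then $D\ge\tau^2/1.1$, so $|\xi\tau|\le D/2+0.55\,\xi^2$. Consequently

$$\sum_J\mathsf E(H_j\tau)\ge\delta/3-3.2B^2\sigma^2. \tag{A.12}$$

Now apply Lemma A.2(b) with $\epsilon=(1-r)/4$, so that $|\epsilon m_j|\le1/24$. By (A.1), the integral there is at most $0.53\,\epsilon^2G'(\theta)m_j^2(X_0)$. Also by (A.1), $G'(\theta)\le eG'(s)$ when $|\tau|\le1$, and $G'(\theta)\le G'(s)+|R|\le G'(s)+D$ otherwise. In both cases $G'(\theta)\le3.3+D$. The expected integrals therefore sum to at most

$$0.53\,\epsilon^2\Big(\frac{3.3\,\sigma^2}{1-r}+B^2\delta\Big)\le0.11(1-r)\sigma^2+\delta/3.$$

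Combining this with (A.12) and $B^2\le(1-r)/36$,

$$\sum_J\Delta_j\ge\{0.14(1-r)-3.2B^2\}\sigma^2\ge(1-r)\sigma^2/20>0.$$

**Case (ii).** Put $\beta=\|m\|_\infty$ and assume $r\le1/2$. The symbol $\Lambda$ denotes a quantity $Ce^{C\beta}$, with an absolute constant $C$ that may change at each occurrence. The fit $\theta$ need not be bounded, so we measure size by $\Psi(x)=\min(x^2,|x|)$, which satisfies $\Psi(x+y)\le4\{\Psi(x)+\Psi(y)\}$. From $G'\le1/4$, (A.7) and Lemma A.2(a),

$$|R|\le1,\qquad R^2\le D,\qquad \Psi(\tau)\le\Lambda D,\qquad \delta\le B\le\Lambda.$$

Let $v_1$ be $v$ clipped to $[-1,1]$ and let $v_2=v-v_1$, so that $\Psi(v)=v_1^2+|v_2|$. Move a constant between $g$ and $v$ so that $\mathsf Ev_1=0$. Then $0$ is a median of $v_2$. Put $u=s-g$, which is $\mathcal W$-measurable and satisfies $\tau=v-u$. A dagger again means that $X_0$ is replaced by $X_0'$.

*Step 1: a crude bound.* Since $v-v^\dagger=\tau-\tau^\dagger$, we have $\mathsf E\Psi(v-v^\dagger)\le\Lambda\delta$. Moreover

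$$(v_1-v_1^\dagger)^2\le2\Psi(v-v^\dagger),\qquad |v_2-v_2^\dagger|\le\Psi(v-v^\dagger)+v_1^2+(v_1^\dagger)^2.$$

Apply (A.2) to $v_1$ and then (A.3) to $v_2$. With $u=v-\tau$, this gives

$$\mathsf E\Psi(v)+\mathsf E\Psi(u)\le\Lambda\delta. \tag{A.13}$$

*Step 2: the clipped part is small.* Let $F=\{|\theta|\le\beta+1\}$ and $\pi=\mathrm P(F|\mathcal W)$. Off $F$ we have $|\tau|>1$ and $R\theta\ge1/\Lambda$, while on $F$ we have $R\theta\ge-(\beta+1)$. Since $\mathsf E(R\theta)\le0$,

$$\mathrm P(F)\ge1/\Lambda,\qquad \mathsf{Var}\,\pi\le\mathrm P(F^c)\le\Lambda\delta.$$

The product $(R-R^\dagger)(v_1-v_1^\dagger)$ is nonnegative. On $F$ it is at least $(v_1-v_1^\dagger)^2/\Lambda$, because $G'\ge1/\Lambda$ on $[-\beta-3,\beta+3]$. Since $\mathsf E(Rv_1)=0$, its mean is

$$-2\mathsf E\{R\,\mathsf E(v_1|W)\}\le2\sqrt r\,\|R\|_2\|v_1\|_2\le\Lambda\sqrt r\,\delta.$$

Integrating out $X_0'$ gives $\mathsf E\{\pi\,\mathsf{Var}(v_1|W)\}\le\Lambda\sqrt r\,\delta$. On the other hand, by (2) and (A.2),

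$$\mathsf E\{\pi\,\mathsf{Var}(v_1|W)\}\ge\mathrm P(F)\,\mathsf Ev_1^2-(r\,\mathsf{Var}\,\pi\;\mathsf Ev_1^4)^{1/2}-r\,\mathsf Ev_1^2.$$

As $v_1^4\le v_1^2$, (A.13) bounds the last two terms by $\Lambda\sqrt r\,\delta$. Hence

$$\mathsf Ev_1^2\le\Lambda\sqrt r\,\delta. \tag{A.14}$$

*Step 3: the tails are small.* For $t\ge1$ let $V_t=\{v>t\}$ and $U_t=\{u>t/2\}$. On $V_t\setminus U_t$ we have $\tau>1/2$, so $R\ge1/\Lambda$. Since $\mathsf E(R\mathbf 1_{V_t})=0$ and $R\ge-1$, (A.2) gives

$$\mathrm P(V_t)\le\Lambda\,\mathrm P(V_t\cap U_t)\le\Lambda\big[\mathrm P(V_t)\mathrm P(U_t)+\{r\,\mathrm P(V_t)\mathrm P(U_t)\}^{1/2}\big].$$

By (A.14), $\mathrm P(V_t)\le\Lambda\sqrt r$. Thus $\mathrm P(V_t)\le\Lambda\sqrt r\,\{\mathrm P(V_t)+\mathrm P(U_t)\}$. Integrate over $t\ge1$, using $(2u-1)_+\le2\Psi(u)$ and (A.13), and treat the lower tail in the same way. This yields $\mathsf E|v_2|\le\Lambda\sqrt r\,\delta$. With (A.14), every random variable $\zeta$ with $|\zeta|\le\Lambda$ therefore satisfies

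$$\mathsf E|\zeta v|\le\Lambda r^{1/4}(\mathsf E\zeta^2+\delta). \tag{A.15}$$

*Step 4: comparison.* Take $\epsilon=2w_-$ in Lemma A.2(b). Since $G'\le1/4$ and $\mathsf Em_j^2\le2\sigma_j^2$,

$$\Delta_j\ge w_-^2\sigma_j^2+\mathsf E(H_jv). \tag{A.16}$$

We have $|H_j|\le1$ and $\mathsf EH_j^2\le\sigma_j^2$. Applying (A.15) at the index with $\sigma_j=\sigma_*$ gives

$$\max_J\Delta_j\ge w_-^2\sigma_*^2-\Lambda r^{1/4}(\sigma_*^2+\delta). \tag{A.17}$$

For a second bound, write

$$R=\{G(s-u)-G(s)\}+G'(s)v+Q,\qquad |Q|\le|v|\min(1,|u|+|v|).$$

The first term is $\mathcal W$-measurable and $\mathsf E(m^\circ-\bar m|\mathcal W)=0$. Therefore

$$\sum_J\mathsf E(H_jv)=\mathsf E\{R(m^\circ-s)\}+\mathsf E\{R(s-\bar m)\}-\mathsf E\{Q(m^\circ-\bar m)\}+\mathsf E(\xi_1v).$$

The first term on the right is at least $\delta$. By Lemma A.2(c), the second is at most $\Lambda\sqrt\delta\,\sigma_*\le\delta/2+\Lambda\sigma_*^2$ in absolute value. By (A.13), (A.15) and Lemma A.2(c), the last two are at most $\Lambda r^{1/4}(\sigma^2+\delta)$ in absolute value. Summing (A.16) gives

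$$\sum_J\Delta_j\ge w_-^2\sigma^2+\delta/2-\Lambda\sigma_*^2-\Lambda r^{1/4}(\sigma^2+\delta). \tag{A.18}$$

Fix $\Lambda_0=Ce^{C\beta}\ge1$ that dominates $w_-^{-2}$ and the constants in (A.17) and (A.18). For $C_0$ large, the hypothesis implies $r^{1/4}\le1/(10\Lambda_0^3)$. Suppose all $\Delta_j\le0$. Then (A.18) gives $\delta\le4\Lambda_0\sigma_*^2$, and (A.17) gives $\max_J\Delta_j\ge\sigma_*^2/(2\Lambda_0)>0$, a contradiction. ∎

### A.4. Proofs of Theorems 2 and 3

Partition $[0,1]$ into three intervals whose lengths are the marginal probabilities of the three predictor values. Replace each value, independently, by a uniform point of its interval. The marginals become uniform, and neither (2) nor (A.8) changes. By Lemma A.3, it suffices to analyze the two designs as stated.

**Design I.** Let $\mathsf{Var}_*$ denote variance under the uniform law on $\{-1,0,1\}$. Then

$$\mathsf E\,\mathsf{Var}(f|W)=\eta\,\mathsf{Var}_*f\ge(\eta/3)\,\mathsf{Var}f,$$

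so the maximal correlation is at most $1-\eta/3=r$.

Take $t=K\sqrt\eta$ with $K$ fixed, and let $\eta\to0$. We have $\mu=G(c_0)$ unless $W=0$. Hence $\mathsf E\mu=G(c_0)+O(\eta t^2)$ and $p_j(\pm1)=G(c_0)+O(\eta t)$ for $j=0,1,2$. The event $X_j=0$ has probability $\eta/3$ and forces $W=0$. A Taylor expansion gives

$$p_j(0)=G(c_0)+\frac{a_j}{3}G''(c_0)t^2+o(t^2),\qquad a_1=a_2=1,\quad a_0=2.$$

Since $(b^*)''\{G(c_0)\}=1/G'(c_0)$, (A.8) yields

$$L_{\{j\}}-L_\emptyset=\frac{a_j^2\,G''(c_0)^2}{54\,G'(c_0)}\,\eta t^4\{1+o(1)\}+O(\eta^2t^2),$$

where the constant in the last term does not depend on $K$. That term equals $O(K^{-2}\eta t^4)$. So (5) holds for $K$ large and all sufficiently small $\eta$. As $\|m-c_0\|_\infty=2K\sqrt{3(1-r)}$, this proves Theorem 2(i).

**Design II.** Since $W$ is binary, the quantity (2) equals $\mathsf{Var}\{\mathrm P(W=1|X_1)\}/\mathsf{Var}\,W$. For small $r$ this is at most

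$$\frac{\max_x\mathrm P(W=1|X_1=x)}{1-r^5}\le\frac{r}{2(1-r^5)^2}\le r.$$

We have $\mu=1/2$ if $X_1=X_2=1$, and $\mu\le r^6$ otherwise. Thus $\bar p=\mathrm P(Y=1)=r^5/8+O(r^6)$. Given $Y=1$, the event $\{W=X_1=X_2=1\}$ has probability $1-O(r)$, and on it $X_0$ is uniform on $\{1,2\}$. The marginal probabilities of the values $1$ and $2$ are asymptotic to $r^3$ and $r^4$.

For the logit link, $L_{\{j\}}-L_\emptyset$ is the mutual information of $Y$ and $X_j$. In terms of Kullback–Leibler divergences it equals

$$\bar p\,\mathrm{KL}(P_{X_j|Y=1}\|P_{X_j})+(1-\bar p)\,\mathrm{KL}(P_{X_j|Y=0}\|P_{X_j}).$$

The second term lies between $0$ and $-(1-\bar p)\log(1-\bar p)\le\bar p$. Therefore

$$\frac{L_{\{j\}}-L_\emptyset}{\bar p}=\begin{cases}3\log(1/r)+O(1),&j=1,2,\\[2pt] 3.5\log(1/r)+O(1),&j=0.\end{cases}$$

So (5) holds for small $r$. As $\|m\|_\infty=12\log(1/r)$, this proves Theorem 2(ii). ∎

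**Proof of Theorem 3.** If $\|m-c_0\|_\infty\le\beta$, then $B\le2\beta$ and $\|m\|_\infty\le\beta+|c_0|$. Theorem 1 gives

$$\beta^*(r,k)\ge\max\Big\{\frac{\sqrt{1-r}}{12},\;\frac1{C_0}\log\frac1{C_0r}-|c_0|\Big\}.$$

For the logit link $b'''(c_0)\ne0$. Theorem 2 and Proposition 1 give $\beta^*\le C_1\sqrt{1-r}$ for $r>r_1$, and $\beta^*\le13\log(1/r)+|c_0|$ for $r<r_0$. Since $\beta^*$ is nonincreasing in $r$, it is bounded on the remaining range, uniformly in $k$. Finally, $\operatorname{arcosh}(1/r)$ is positive and continuous on $(0,1)$, and is asymptotic to $\log(1/r)$ at $0$ and to $\sqrt{2(1-r)}$ at $1$. ∎

### A.5. Proof of Theorem 4

We work with the normal scores in (6) and write $Z=Z_0$. For a bounded continuous function $f$, define

$$s=\mathsf E\{f(Z)|W\},\quad p(z)=\mathsf E\{G(s)|Z=z\},\quad q(z)=\mathsf E\{G'(s)|Z=z\},\quad \psi=\log\frac p{1-p}.$$

*Step 1: many equal components.* Take $m=k^{-1}\sum_{\alpha=1}^kf(Z_\alpha)$. Then $\mathsf E(|m-s|\,|W)=O(k^{-1/2})$ uniformly. Hence, uniformly in $z$, $p_0(z)\to p(z)$ and

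$$k\{p_1(z)-p_0(z)\}=k\,\mathsf E\{G(m^{(1)})-G(m)|Z=z\}\to\mathsf E[G'(s)\{f(z)-s\}|Z=z].$$

By (A.8),

$$k(L_{\{1\}}-L_{\{0\}})\to T(f)=\mathsf E\{f(Z)\psi(Z)q(Z)\}-\mathsf E\{\psi(Z)G'(s)s\}.$$

All relevant predictors have the same value of $L_{\{j\}}$. It therefore suffices to find $f$ with $T(f)<0$, take $k$ large, and mollify the common component as in Lemma A.3.

*Step 2: a slowly decaying Fourier transform.* Fix a bounded, continuous, strictly increasing $f$, and put $a(\omega)=\mathsf E\{\psi(Z)q(Z)e^{i\omega Z}\}$. We claim that

$$\sup_{\omega\in\mathbb R}|a(\omega)|\,e^{(1-r)\omega^2/8}=\infty. \tag{A.19}$$

Suppose not. Fourier inversion then shows that $\psi q$ times the normal density extends to an entire function, and hence so does $\psi q$. Given $Z=z$, the variable $W$ is $\mathrm N(\sqrt r z,1-r)$. So $p$ and $q$ are Gaussian convolutions of bounded functions and are entire, with $q>0$ on $\mathbb R$.

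It follows that $\psi$ extends meromorphically to $\mathbb C$, and $p=(1-p)e^\psi$ away from its poles. At a pole of $\psi$, the function $e^\psi$ would have an essential singularity, whereas $p/(1-p)$ is meromorphic. So $\psi$ is entire, and the identity shows that $p$ omits the values $0$ and $1$. By Picard's little theorem, $p$ is constant. But $p$ is strictly increasing on $\mathbb R$, because $f$ is and $r>0$. This proves (A.19).

*Step 3: an oscillation that the latent factor barely sees.* By (A.19), choose $\omega_\ell$ such that $t_\ell=e^{(1-r)\omega_\ell^2/8}$ satisfies $t_\ell|a(\omega_\ell)|\to\infty$. Since $a$ is bounded, $t_\ell\to\infty$. Choose phases $\vartheta_\ell$ with

$$\mathsf E\{\psi(Z)q(Z)\cos(\omega_\ell Z+\vartheta_\ell)\}=-|a(\omega_\ell)|,$$

and set $f_\ell(z)=f(z)+t_\ell\cos(\omega_\ell z+\vartheta_\ell)$. Let $s_\ell,\psi_\ell,q_\ell$ be the quantities associated with $f_\ell$. Then

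$$\|s_\ell-s\|_\infty\le t_\ell\,e^{-(1-r)\omega_\ell^2/2}=t_\ell^{-3}.$$

Thus $s_\ell$ and $\psi_\ell$ are uniformly bounded, and $\|\psi_\ell q_\ell-\psi q\|_\infty=O(t_\ell^{-3})$. Substituting in the definition of $T$,

$$T(f_\ell)=-t_\ell|a(\omega_\ell)|+O(1)\to-\infty.$$

This gives a false start, and Proposition 1 completes the proof. ∎
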